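\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,fullpage,lmodern,hyperref}

\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\pn}{\stackrel{\mathbb{P}}{\longrightarrow}}

\title{A short consistency proof for the ratio estimator of the global regularity of a multifractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lebovits and Podolskij showed that the minimum of the Hurst function of a multifractional Brownian motion can be recovered from the ratio of two realized quadratic variations. This paper gives a short, self-contained proof of their theorem. One application of Jensen's inequality replaces the analysis of the Hurst function near its minimizers, and the variance bound reduces to a second difference of a power function. The proof needs no condition on the set of minimizers, and it only requires the Hurst function to be H\"older continuous of an order exceeding its minimum.
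\end{abstract}

\noindent{\bf Keywords:} consistency, Hurst function, Jensen's inequality, multifractional Brownian motion, quadratic variation

\section{Introduction}

A fractional Brownian motion (fBm) with Hurst index $a\in(0,1)$ is a centered Gaussian process, started at zero, whose increment over any interval of length $u$ has variance $u^{2a}$ \cite{MVN68}. Doubling the lag multiplies this variance by $2^{2a}$, so the index can be estimated by comparing sums of squared increments at two lags; see \cite{GL89,IL97} for the classical theory of such sums.

Multifractional Brownian motion (mBm), which goes back to \cite{PLV95,BJR97}, lets the index vary in time. Its normalized version is built from the field
\begin{equation}\label{field}
\B(t,a):=\frac1{c_a}\int_\R\frac{e^{\ii tx}-1}{|x|^{a+1/2}}\,W(dx),
\qquad
c_a:=\left(\int_\R\frac{|e^{\ii x}-1|^2}{|x|^{2a+1}}\,dx\right)^{1/2}.
\end{equation}
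Here $W$ is the usual complex Gaussian measure: the map $f\mapsto\int f\,dW$ sends the functions $f\in L^2(\R)$ with $f(-x)=\overline{f(x)}$ isometrically to real centered Gaussian variables. Given a continuous function $h:[0,1]\to(0,1)$, the mBm with Hurst function $h$ is $B^h_t:=\B(t,h(t))$. We write $h_{\min}$ and $h_{\max}$ for the extreme values of $h$. For sufficiently regular $h$, the number $h_{\min}$ is the global H\"older exponent of the paths.

Estimators of $h(t)$ at a given time $t$ have been studied in \cite{BCI98,C05,BS13,BFG13}. To estimate $h_{\min}$, Lebovits and Podolskij \cite{LP} considered the global statistics
\begin{equation}\label{stat}
V_{n,k}:=\sum_{i=0}^{n-k}\left(B^h_{\frac{i+k}n}-B^h_{\frac in}\right)^2\quad(k=1,2),
\qquad S_n:=\frac{V_{n,1}}{V_{n,2}},
\end{equation}
and proved that $S_n\to2^{-2h_{\min}}$ in probability \cite[Theorem 2.3]{LP}. They assume that $h\in C^2([0,1])$ and that its minimizers form a finite union of intervals and points. If there are only points, $h-h_{\min}$ must also vanish to finite order at each of them. Their proof treats the two cases separately, finds the precise order of $\E[V_{n,k}]$ in the second case through incomplete gamma integrals, and bounds the variance by differentiating the covariance kernel of $B^h$ twice.

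The closest other work we know is that of Ayache and Hamonier \cite{AH17}. They estimate the minimum of the Hurst function of a linear multifractional stable motion by a ratio of power variations, with no condition on the minimizers and at the rate $\ln\ln n/\ln n$. Their results concern filters of order at least two, powers at most $1/4$ and Hurst functions above $1/2$, so they do not apply to $S_n$. Their proof approximates the variations by independent variables to bound a fourth moment, and it compares the expectations by splitting the grid according to the value of the Hurst function.

Our aim is a proof of the theorem of \cite{LP} that avoids these computations. As in \cite{AH17}, we freeze the Hurst function within each increment; a similar freezing is used in \cite{BFG13}. The frozen increments have explicit covariances, and the classical variance bound for fBm carries over to them. The main simplification concerns the expectations, whose asymptotics we never compute. After normalization, the terms at lag two are those at lag one raised to a common power close to $1$. Jensen's inequality then compares the two sums directly, whatever the shape of $h$.

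Section 2 derives the two properties of the field \eqref{field} that we use and states the results. Section 3 contains the proofs.

\section{Background and main results}

We write $\|\cdot\|_p$ for the norm of $L^p(\mathbb P)$. The letter $C$ stands for a positive constant that depends only on $h$ and on the constants in \eqref{holder} below. Its value may differ between occurrences.

\subsection{Basic properties of the fractional Brownian field}

Both properties below are well known; see \cite{ACLV00} for the first and \cite{AT05} for a pathwise form of the second. A change of variables gives $\int_\R|e^{\ii tx}-1|^2|x|^{-a-b-1}dx=c_{(a+b)/2}^2|t|^{a+b}$. Hence, by polarization,
\begin{equation}\label{cov}
\E[\B(t,a)\B(s,b)]=\frac{F(a,b)}2\left(t^{a+b}+s^{a+b}-|t-s|^{a+b}\right),
\qquad F(a,b):=\frac{c^2_{(a+b)/2}}{c_ac_b}.
\end{equation}
We have $F(a,a)=1$ and $0<F(a,b)\le1$, since $F(a,b)$ is the correlation of $\B(1,a)$ and $\B(1,b)$.

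Next, $a\mapsto c_a$ is smooth and positive on $(0,1)$. For $t\in[0,1]$ and $a\in[h_{\min},h_{\max}]$, the derivative in $a$ of the kernel $c_a^{-1}(e^{\ii tx}-1)|x|^{-a-1/2}$ is therefore bounded in modulus by
\[
C\min(|x|,1)\,\bigl(1+\bigl|\ln|x|\bigr|\bigr)\left(|x|^{-h_{\min}-1/2}+|x|^{-h_{\max}-1/2}\right).
\]
This function is square integrable, so the mean value inequality yields
\begin{equation}\label{lip}
\|\B(t,a)-\B(t,b)\|_2\le C|a-b|,\qquad t\in[0,1],\quad a,b\in[h_{\min},h_{\max}].
\end{equation}

\subsection{Estimation of the global regularity parameter $h_{\min}$}

Our only assumption on $h:[0,1]\to(0,1)$ is that, for some $L>0$ and $\eta\in(h_{\min},1]$,
\begin{equation}\label{holder}
|h(t)-h(s)|\le L|t-s|^\eta,\qquad s,t\in[0,1].
\end{equation}
Every Hurst function in $C^2([0,1])$ satisfies \eqref{holder} with $\eta=1$. For $n\ge3$ and $k=1,2$ we set
\begin{equation}\label{mnk}
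m_{n,k}:=\frac1n\sum_{i=0}^{n-1}\left(\frac kn\right)^{2(h(i/n)-h_{\min})}.
\end{equation}
We will see that $V_{n,k}$ behaves like $n(k/n)^{2h_{\min}}m_{n,k}$. The first result is deterministic. It says that the factor $m_{n,k}$ decays at most logarithmically and is asymptotically the same for both lags.

\begin{prop}\label{prop}
Assume \eqref{holder}. Then, for all large $n$,
\begin{equation}\label{mbounds}
m_{n,2}\ge m_{n,1}\ge\tfrac12e^{-2L}(\ln n)^{-1/\eta}
\qquad\text{and}\qquad
0\le\ln\frac{m_{n,2}}{m_{n,1}}\le C\,\frac{\ln\ln n}{\ln n}.
\end{equation}
\end{prop}

The main result contains \cite[Theorem 2.3]{LP}. Note that $S_n$ and its logarithm are well defined, because $V_{n,k}\ge(B^h_{k/n})^2>0$ almost surely.

\begin{theo}\label{main}
Assume \eqref{holder}. Then, as $n\to\infty$,
\[
S_n\pn2^{-2h_{\min}}
\qquad\text{and}\qquad
\widehat h_{\min}:=-\frac{\ln S_n}{2\ln2}\pn h_{\min}.
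\]
\end{theo}

\section{Proofs}

We abbreviate $H:=h_{\min}$ and $h_i:=h(i/n)$, and we take $n$ large.

\subsection{Proof of Proposition \ref{prop}}

Put $w_i:=n^{-2(h_i-H)}\in(0,1]$, so that $m_{n,1}$ is the average of $w_0,\dots,w_{n-1}$. Choose an interval in $[0,1]$ of length $r:=(\ln n)^{-1/\eta}$ that contains a minimizer of $h$. It contains at least $nr-1\ge nr/2$ of the points $i/n$ with $0\le i\le n-1$. At each of them $h_i-H\le Lr^\eta=L/\ln n$, that is, $w_i\ge e^{-2L}$. Thus $m_{n,1}\ge e^{-2L}r/2$.

Now let $\theta:=1-\ln2/\ln n\in(0,1)$. Since $2/n=n^{-\theta}$, the number $m_{n,2}$ is the average of the $w_i^\theta$. The bound $w_i\le w_i^\theta$ and Jensen's inequality for the concave function $w\mapsto w^\theta$ give
\[
m_{n,1}\le m_{n,2}\le m_{n,1}^{\theta}.
\]
Taking logarithms, we obtain
\[
0\le\ln\frac{m_{n,2}}{m_{n,1}}\le\frac{\ln2}{\ln n}\,\ln\frac1{m_{n,1}}\le C\,\frac{\ln\ln n}{\ln n},
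\]
where the last step uses the lower bound on $m_{n,1}$. \qed

\subsection{Proof of Theorem \ref{main}}

Fix $k\in\{1,2\}$ and let $\delta:=\min\{\eta-H,\,2-2h_{\max},\,1/4\}>0$. For $0\le i\le n-k$, define the rescaled increment and its frozen version by
\[
X_i:=n^H\left(\B(\tfrac{i+k}n,h_{i+k})-\B(\tfrac in,h_i)\right),
\qquad
Y_i:=n^H\left(\B(\tfrac{i+k}n,h_i)-\B(\tfrac in,h_i)\right).
\]
By \eqref{lip} and \eqref{holder} we have $\|X_i-Y_i\|_2\le Cn^{H-\eta}\le Cn^{-\delta}$, and by \eqref{cov}
\begin{equation}\label{mean}
\E[Y_i^2]=k^{2H}(k/n)^{2(h_i-H)}\le4.
\end{equation}
The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{freeze}
\E|X_i^2-Y_i^2|\le\|X_i-Y_i\|_2\,\|X_i+Y_i\|_2\le Cn^{-\delta}.
\end{equation}

With $d:=|i-j|$ and $\sigma:=h_i+h_j\in[2H,2-\delta]$, formula \eqref{cov} also gives
\[
\E[Y_iY_j]=\tfrac12F(h_i,h_j)\,n^{2H-\sigma}\,\bigl[(d+k)^\sigma-2d^\sigma+|d-k|^\sigma\bigr].
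\]
The factor in front of the bracket lies in $(0,1)$. For $d\ge3$, Taylor's formula shows that the bracket equals $k^2\sigma(\sigma-1)\xi^{\sigma-2}$ for some $\xi\ge d-2$, so its modulus is at most $8(d-2)^{-\delta}$. For $d\le2$ it is bounded. Hence $|\E[Y_iY_j]|\le C(1+d)^{-\delta}$ for all $i,j$. As the $Y_i$ are centered and jointly Gaussian, and $2\delta<1$,
\begin{equation}\label{var}
\operatorname{var}\left(\frac1n\sum_{i=0}^{n-k}Y_i^2\right)
=\frac2{n^2}\sum_{i,j=0}^{n-k}\bigl(\E[Y_iY_j]\bigr)^2
\le\frac Cn\sum_{d=0}^{n-1}(1+d)^{-2\delta}\le Cn^{-2\delta}.
\end{equation}

By \eqref{mean}, the mean of $\frac1n\sum_iY_i^2$ is within $4/n$ of $k^{2H}m_{n,k}$, because at most one term of \eqref{mnk} is missing. Since $n^{2H-1}V_{n,k}=\frac1n\sum_iX_i^2$, it follows from \eqref{freeze} and \eqref{var} that
\[
\E\left|n^{2H-1}V_{n,k}-k^{2H}m_{n,k}\right|\le Cn^{-\delta}.
\]
Dividing by $k^{2H}m_{n,k}$ and using the lower bound in \eqref{mbounds}, we get
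\begin{equation}\label{R}
\E|R_{n,k}-1|\le Cn^{-\delta}(\ln n)^{1/\eta}\longrightarrow0,
\qquad\text{where}\quad R_{n,k}:=\frac{n^{2H-1}V_{n,k}}{k^{2H}m_{n,k}}.
\end{equation}
Finally, $m_{n,1}/m_{n,2}\to1$ by \eqref{mbounds}, so
\begin{equation}\label{factor}
S_n=2^{-2H}\,\frac{m_{n,1}}{m_{n,2}}\,\frac{R_{n,1}}{R_{n,2}}\pn2^{-2H}.
\end{equation}
The consistency of $\widehat h_{\min}$ follows by taking logarithms. \qed

\begin{rem}
The same estimates give two further statements. First, $\E[R_{n,k}]\to1$ by \eqref{R}, so $\E[V_{n,1}]/\E[V_{n,2}]\to2^{-2h_{\min}}$. This recovers \cite[Proposition 2.2]{LP}.

Second, for every $p<\infty$ there is a constant $C_p$ such that $\|P\|_p\le C_p\|P\|_1$ for all polynomials $P$ of degree at most two in jointly Gaussian variables \cite[Chapter 5]{J97}. Apply this to $P=R_{n,k}-1$ with $p>2/\delta$. By \eqref{R} and Markov's inequality, $\sum_n\mathbb P(|R_{n,k}-1|>n^{-\delta/2})<\infty$. The Borel--Cantelli lemma, \eqref{mbounds} and the identity in \eqref{factor} then show that
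\[
\widehat h_{\min}-h_{\min}=O\left(\frac{\ln\ln n}{\ln n}\right)\qquad\text{almost surely.}
\]
This matches the rate obtained in \cite[Theorem 2.2]{AH17} in the stable setting. \qed
\end{rem}

\end{document}
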